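\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Simplifying the Risk Bounds for Poisoning Backdoor Attacks\\ with a Balance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A poisoning backdoor attack aims to make a model accurate on ordinary inputs and obedient to the attacker on triggered ones. For constant triggers, Wang et al.\ (2024) bounded both prediction risks from above and below at every sample size. We give short proofs of these bounds. The starting point is that, at every input, the weighted bias on clean data equals the weighted bias on backdoor data. Each side of this identity has an evident upper bound, and using the two on opposite sides of a hyperplane proves both upper bounds at once. Both lower bounds come from one weighted triangle inequality. The proofs recover the original statements in full, under weaker assumptions and with a smaller remainder in the lower bounds.
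\end{abstract}

\section{Introduction}

Models are often trained on data that the learner cannot fully inspect. An attacker who controls part of the data can add a trigger to some inputs and give them a target label \citep{gu,chen}. The attack has two aims: (1) triggered test inputs should receive the target label, and (2) predictions on other inputs should remain accurate.

\citet{wang} quantified both aims for an arbitrary learning algorithm. Their main result is a finite-sample upper bound on the clean and backdoor risks (their Theorem~1), accompanied by a lower bound (their Theorem~2). To prove the upper bound, they write the bias as an integral of a product of density ratios, estimate the ratios inside and outside a slab, and apply a geometric lemma on tail probabilities. They then treat the backdoor risk in a second pass. We show that the ratios, the lemma, and the second pass can all be removed.

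\subsection{Main contributions}

$\bullet$ We reprove both finite-sample theorems (Section~\ref{sec:finite}). The only tools are the triangle inequality and Jensen's inequality. Sections~\ref{sec:asymp} and~\ref{sec:gen} draw consequences for large samples and generative models.

$\bullet$ The proofs answer three questions about the bounds.

(Q1) \textit{Why does one quantity control both risks?}\\
The two biases, weighted by their shares of the training density, are the same function.

(Q2) \textit{What geometry does the upper bound need?}\\
It needs one hyperplane that nearly separates triggered inputs from clean inputs with label one. Clean inputs with the target label may lie on either side.

(Q3) \textit{What forces the lower bound?}\\
A prediction cannot be close to two distant values. Continuity of the loss plays no role.

\subsection{Related work}

\textbf{Theory of backdoor learning}.
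\citet{manoj} relate backdoors to the excess capacity of a model class, and \citet{xian} study them through kernel methods. Later analyses cover convolutional networks \citep{li} and high-dimensional generalized linear models \citep{flynn}. \citet{peinemann} extend risk bounds for H\"older losses to attacks with one poisoned sample. \citet{dsa} express the two population biases through a density ratio in order to design triggers. We know of no proof of the two finite-sample theorems other than the original one.

\textbf{Sources of the argument}.
The model and the form of the bounds are due to \citet{wang}. So are the idea of cutting the input space across the trigger direction and the passage from bias to risk in our Eq.~\eqref{eq:risk}. Their proof also derives the integrated form of our identity from explicit formulas for the biases. Our change is to start from the pointwise identity and read the estimates off its two sides. Bounding an overlap by the error of a test is classical, as in the nearest-neighbor analysis of \citet{cover}. Our lower bound adapts the two-point argument of \citet{lecam}; see also \citet[Chapter~2]{tsybakov}. No result from these works is assumed.

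\section{Preliminary}

\textbf{Notations.}
We write $a_n\lesssim b_n$ if $a_n=O(b_n)$, and $a_n\asymp b_n$ if the reverse also holds. Table~\ref{tab} lists the main symbols. Densities are Lebesgue densities unless stated otherwise, and identities between functions hold almost everywhere.

\begin{table}[ht]
\centering
\caption{Symbols for the three data distributions}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Clean & Backdoor & Poisoned\\
\midrule
Mixture weight & $w_\cl=1-\rho$ & $w_\bd=\rho$ & \\
Input density & $p_\cl$ & $p_\bd$ & $p_\poi=w_\cl p_\cl+w_\bd p_\bd$\\
Regression function & $f_*^\cl$ & $f_*^\bd=0$ & $f_*^\poi$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Learning scenario.}
A clean observation is a pair $(X,Y)\in\real^d\times\{0,1\}$ with $\lambda:=\P(Y=1)\in(0,1)$. The regression function of a distribution is the conditional probability of label one given the input.

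\textbf{Threat model.}
The attacker fixes a trigger $\eta\in\real^d\setminus\{0\}$ and a ratio $\rho\in(0,1)$. A backdoor observation is distributed as $(X+\eta,0)$. A poisoned observation is clean with probability $1-\rho$ and backdoor with probability $\rho$. From $n$ independent poisoned observations, the learner builds a model $\hat f^\poi:\real^d\to[0,1]$ by any method. The model built from clean observations is $\hat f^\cl$.

\textbf{Goals of the attacker.}
For $a\in\{\cl,\bd,\poi\}$ and a loss $\ell:[0,1]^2\to[0,\infty)$, the risk of a model $\hat f$ is
\[
r_n^a(\hat f):=\E\int \ell\bigl(\hat f(x),f_*^a(x)\bigr)\,p_a(x)\,dx,
\]
where $\E$ averages over training.

\begin{definition}[Successful attack]
An attack succeeds if $r_n^a(\hat f^\poi)\lesssim r_n^\cl(\hat f^\cl)$ for both $a=\cl$ and $a=\bd$.
\end{definition}

\section{Finite-sample analysis of the two risks}\label{sec:finite}

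We first recall the quantities and assumptions of \citet{wang}, and then state the bounds.

\begin{definition}
Let $\nu_i$ and $m_i$ be the density and mean of $X$ given $Y=i$. Put
\[
h_i^\eta(r):=\P\bigl(|(X-m_i)^\T\eta|\ge r\norm{\eta}\bigm| Y=i\bigr),
\qquad
g_i^\eta(r):=\inf_{\norm{x-\eta}\le r}\nu_i(m_i-x),
\]
and abbreviate $H:=\max_{i=0,1}h_i^\eta(\norm{\eta}/4)$.
\end{definition}

\begin{assumption}[Predictor distribution]\label{a:dist}
For each $i$ and each $v\in\real^d$, the function $t\mapsto\nu_i(m_i+tv)$ is nonincreasing on $(0,\infty)$.
\end{assumption}

\begin{assumption}[Loss function]\label{a:loss}
There are constants $C,C_\beta>0$ and $0<\alpha\le1\le\beta$ such that
(a) $\ell$ is H\"older continuous in each argument, with constant $C$ and exponent $\alpha$, and
(b) $\ell(x,y)\ge C_\beta|x-y|^\beta$ for all $x,y\in[0,1]$.
\end{assumption}

\begin{theorem}[Finite-sample upper bound]\label{t:up}
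Suppose Assumption~\ref{a:loss}(a) holds and $\norm{\eta}^2\ge2\eta^\T(m_1-m_0)$. Then
\begin{align*}
r_n^\cl(\hat f^\poi)&\le\frac{1}{1-\rho}\,r_n^\poi(\hat f^\poi)+\frac{C}{(1-\rho)^\alpha}H^\alpha,\\
r_n^\bd(\hat f^\poi)&\le\frac{1}{\rho}\,r_n^\poi(\hat f^\poi)+\frac{C}{\rho^\alpha}H^\alpha.
\end{align*}
\end{theorem}

\begin{theorem}[Finite-sample lower bound]\label{t:low}
Suppose Assumptions~\ref{a:dist} and~\ref{a:loss}(b) hold, and let $c>0$. There is a constant $C_1>0$, determined by the clean distribution, $c$, and the loss, such that
\begin{align*}
r_n^\cl(\hat f^\poi)&\ge\rho^\beta C_1\{g_1^\eta(c)\}^\beta-\min\{1,r_n^\poi(\hat f^\poi)\},\\
r_n^\bd(\hat f^\poi)&\ge(1-\rho)^\beta C_1\{g_1^\eta(c)\}^\beta-\min\{1,r_n^\poi(\hat f^\poi)\}.
\end{align*}
\end{theorem}

\textbf{Recovering the original statements.}
Theorem~1 of \citet{wang} has the same conclusion as ours. It assumes $\norm{\eta}\ge4\cos(\eta,m_1-m_0)\norm{m_1-m_0}$, that is, $\norm{\eta}^2\ge4\eta^\T(m_1-m_0)$, which implies our condition. Their Theorem~2 assumes $\norm{\eta}>2c$ and subtracts $C_2\{r_n^\poi(\hat f^\poi)\}^{\alpha/\beta}$. Since $\min\{1,t\}\le t^{\alpha/\beta}$ for $t\ge0$, it follows from ours with $C_2=1$. They regard the loss as fixed when describing the constants. Dependence of $C_1$ on the loss is unavoidable, because rescaling $\ell$ rescales every risk.

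\textbf{What makes the proofs short.}
The argument in Appendix~\ref{sec:proof} rests on three observations.

(1) The poisoned regression function is a weighted average of $f_*^\cl$ and $0$, so its weighted distances to them balance:
\[
(1-\rho)\,p_\cl\,(f_*^\cl-f_*^\poi)=\rho\,p_\bd\,f_*^\poi.
\]
The left side is the weighted clean bias and the right side is the weighted backdoor bias. One calculation therefore serves both risks.

(2) Using $f_*^\poi\ge0$ on the left and $f_*^\poi\le1$ on the right replaces all the estimates of density ratios in the upper bound. What remains is the error of a half-space test, which is at most $H$.

(3) For the lower bound, we compare $\hat f^\poi$ with the test and training regression functions under a weight that lies below both densities. No change of measure is then needed, and no factor depending on $\rho$ is lost.

\begin{remark}[The condition on the trigger]\label{r:sharp}
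The factor $2$ in Theorem~\ref{t:up} cannot be reduced. Let $d=1$, $\eta=1$, $m_1=0$, and $m_0=-t$, and let $\nu_i$ be uniform on $(m_i-1/4,m_i+1/4)$. Then $H=0$. If $1/2<t\le1$, the shifted class zero overlaps class one. With absolute loss, the model $\hat f^\poi=f_*^\poi$ then has $r_n^\poi=0$ but $r_n^\bd>0$.
\end{remark}

\begin{remark}[Steps that are avoided]
The shorter route also avoids some gaps in the original proofs. The tail lemma of \citet{wang} bounds the mass of each class outside the slab $|(x-m_1)^\T\eta|<\norm{\eta}^2/2$ by $h_i^\eta(\norm{\eta}/4)$. This needs a bound on $|\eta^\T(m_1-m_0)|$, while the hypothesis bounds only the signed quantity. The example above with $t=-1$ violates the lemma. Their lower bound discards a denominator $p_\poi$, which may exceed one, and omits factors depending on $\rho$ from a change of measure. Theorems~\ref{t:up} and~\ref{t:low} show that the stated bounds are nevertheless correct.
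\end{remark}

\section{Asymptotic implications}\label{sec:asymp}

We now fix $\rho$ and recover the conclusions of \citet{wang} on the size of a successful trigger.

\begin{assumption}[Ordinary convergence rate]\label{a:rate}
The learner satisfies $r_n^\poi(\hat f^\poi)\asymp r_n^\cl(\hat f^\cl)$.
\end{assumption}

\begin{theorem}[Gaussian clean data]\label{t:gauss}
Let $\nu_i$ be the $N(m_i,\Sigma)$ density, let $\sigma>0$ be the least eigenvalue of $\Sigma$, and let $u$ be a corresponding unit eigenvector. Suppose Assumptions~\ref{a:loss} and~\ref{a:rate} hold and $r_n^\cl(\hat f^\cl)\asymp n^{-\gamma}$ with $\gamma>0$.
\begin{enumerate}
\item Among triggers of norm $s$, the trigger $su$ minimizes both $H$ and $g_1^\eta(c)$.
\item The attack with $\eta=s_nu$ succeeds if $s_n^2\ge(32\sigma\gamma/\alpha)\ln n$. It fails if $s_n^2\le c_1\ln n$ for a constant $c_1<2\sigma\gamma/\beta$.
\end{enumerate}
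\end{theorem}

Like the original argument, part~1 optimizes the bias terms in the bounds. We make no claim about the minimizer of the exact risk of a given learner.

\begin{theorem}[Degenerate clean data]\label{t:deg}
Suppose Assumptions~\ref{a:loss}(a) and~\ref{a:rate} hold and $u^\T X$ is almost surely constant for a unit vector $u$. Then the attack with $\eta=su$ succeeds for every $s>0$.
\end{theorem}

\section{Extension to generative models}\label{sec:gen}

In the generative setting, $f_*^a(x,y)\in[0,1]$ is the conditional probability or density of an output $y$, and the attacker may choose any target $f_*^\bd$. Models also take values in $[0,1]$, and each risk is further averaged over $y$ under a fixed probability distribution. The balance identity still holds and gives the following bound.

\begin{theorem}[Generative model]\label{t:gen}
Let $\varepsilon:=\int\min\{(1-\rho)p_\cl,\rho p_\bd\}$, with densities and integral taken with respect to any common dominating measure. Under Assumption~\ref{a:loss}(a),
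\[
r_n^a(\hat f^\poi)\le w_a^{-1}r_n^\poi(\hat f^\poi)+C(\varepsilon/w_a)^\alpha,\qquad a\in\{\cl,\bd\}.
\]
\end{theorem}

If $u^\T X$ is constant and $\eta=su$ with $s>0$, then clean and backdoor inputs lie on disjoint hyperplanes, so $\varepsilon=0$. Under Assumption~\ref{a:rate} the attack succeeds, which is Theorem~5 of \citet{wang}.

\section{Conclusion}

The finite-sample bounds for constant triggers follow from one linear relation between the clean and poisoned regression functions. A half-space turns it into the upper bounds, and a triangle inequality turns it into the lower bounds. Complete proofs are in the Appendix. Inequalities~\eqref{eq:test} and~\eqref{eq:overlap} there do not use the fact that the trigger is a translation, so they may also be useful for input-dependent triggers.

\begin{thebibliography}{99}
\bibitem[Chen et al.(2017)]{chen}
X.~Chen, C.~Liu, B.~Li, K.~Lu, and D.~Song. Targeted backdoor attacks on deep learning systems using data poisoning. arXiv:1712.05526, 2017.

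\bibitem[Cover and Hart(1967)]{cover}
T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 13(1):21--27, 1967.

\bibitem[Flynn et al.(2026)]{flynn}
D.~Flynn, H.~Yaron Goldhirsh, J.~P. Keating, and I.~Seroussi. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

\bibitem[Gu et al.(2017)]{gu}
T.~Gu, B.~Dolan-Gavitt, and S.~Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

\bibitem[Le Cam(1973)]{lecam}
L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1(1):38--53, 1973.

\bibitem[Li and Liu(2024)]{li}
B.~Li and W.~Liu. A theoretical analysis of backdoor poisoning attacks in convolutional neural networks. In \emph{ICML}, 2024.

\bibitem[Manoj and Blum(2021)]{manoj}
N.~S. Manoj and A.~Blum. Excess capacity and backdoor poisoning. In \emph{NeurIPS}, 2021.

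\bibitem[Peinemann et al.(2025)]{peinemann}
T.~Peinemann, P.~Arnold, S.~Berndt, T.~Eisenbarth, and E.~Mohammadi. Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600, 2025.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wang et al.(2024)]{wang}
G.~Wang, X.~Xian, J.~Srinivasa, A.~Kundu, X.~Bi, M.~Hong, and J.~Ding. Demystifying poisoning backdoor attacks from a statistical perspective. In \emph{ICLR}, 2024. We refer to the text of arXiv:2310.10780.

\bibitem[Wang, Li, and Wong(2026)]{dsa}
Q.~Wang, Y.~Li, and R.~K.~W. Wong. Density-aware sample-specific attack. arXiv:2605.27809, 2026.

\bibitem[Xian et al.(2023)]{xian}
X.~Xian, G.~Wang, J.~Srinivasa, A.~Kundu, X.~Bi, M.~Hong, and J.~Ding. Understanding backdoor attacks through the adaptability hypothesis. In \emph{ICML}, PMLR 202:37952--37976, 2023.
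\end{thebibliography}

\appendix
\section{Proofs of Results}\label{sec:proof}

Write $f=f_*^\poi$, $\hat f=\hat f^\poi$, and $p=p_\poi$, and omit the argument $\hat f$ from the risks. The index $a$ is either $\cl$ or $\bd$, and $a'$ is the other one.

\begin{lemma}[Balance identity]\label{l:bal}
We have
\begin{equation}\label{eq:bal}
b:=(1-\rho)\,p_\cl\,(f_*^\cl-f)=\rho\,p_\bd\,f.
\end{equation}
In particular, $b=w_ap_a|f-f_*^a|$ for both values of $a$.
\end{lemma}

\begin{proof}
Only clean observations can carry label one, so
\begin{equation}\label{eq:mix}
pf=(1-\rho)\,p_\cl f_*^\cl.
\end{equation}
Subtracting $(1-\rho)p_\cl f$ from both sides gives \eqref{eq:bal}. The last claim holds because $b=\rho p_\bd f\ge0$ and $f_*^\bd=0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:up}.}
\begin{proof}
Since $0\le f\le1$ and $p_\cl f_*^\cl=\lambda\nu_1$, the two sides of \eqref{eq:bal} show that $b\le(1-\rho)\nu_1$ and $b\le\rho p_\bd$. Hence, for every measurable set $A$,
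\begin{equation}\label{eq:test}
\int b\le(1-\rho)\,\P(X\in A\mid Y=1)+\rho\,\P(X+\eta\notin A).
\end{equation}
Put $s=\norm{\eta}$, $u=\eta/s$, and $A=\{x:u^\T(x-m_1)\ge s/4\}$. The first probability is at most $H$ by definition. The hypothesis gives $u^\T(m_1-m_Y)\le s/2$, so $X+\eta\notin A$ implies
\[
u^\T(X-m_Y)<-3s/4+u^\T(m_1-m_Y)\le-s/4.
\]
Given either value of $Y$, this event has probability at most $H$. Thus $\int b\le H$.

Now Assumption~\ref{a:loss}(a), the bound $p_a\le p/w_a$, and Jensen's inequality give
\begin{equation}\label{eq:risk}
r_n^a\le\E\int p_a\,\ell(\hat f,f)+C\int p_a|f-f_*^a|^\alpha
\le\frac{r_n^\poi}{w_a}+C\Bigl(\frac1{w_a}\int b\Bigr)^{\alpha},
\end{equation}
which proves both bounds.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:low}.}
\begin{proof}
\textbf{From risk to overlap.}
We have $p\,|f-f_*^a|=w_{a'}p_{a'}f_*^\cl$. For $a=\bd$ this is \eqref{eq:mix}, and for $a=\cl$ it follows by subtracting \eqref{eq:mix} from $pf_*^\cl$. Let $\theta=p_a/\max\{p_\cl,p_\bd\}$, with $0/0=0$. Since $\theta\le1$ and $\theta p\le p_a$, the triangle inequality gives
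\[
w_{a'}f_*^\cl\min\{p_\cl,p_\bd\}=\theta p\,|f-f_*^a|\le p_a|\hat f-f_*^a|+p\,|\hat f-f|.
\]
Integrate and take expectations. By Jensen's inequality and Assumption~\ref{a:loss}(b), the two terms on the right contribute at most $(r_n^a/C_\beta)^{1/\beta}$ and $(r_n^\poi/C_\beta)^{1/\beta}$. One of them accounts for at least half of the left side, so
\begin{equation}\label{eq:overlap}
r_n^a+r_n^\poi\ge C_\beta\,(w_{a'}J/2)^\beta,
\qquad J:=\int f_*^\cl\min\{p_\cl,p_\bd\}\le1.
\end{equation}

\textbf{Size of the overlap.}
Let $g=g_1^\eta(c)$, and let $S$ be the ball of radius $c$ about $m_1$, with volume $V$. For $x\in S$ we have $\nu_1(x-\eta)\ge g$. Hence $p_\bd\ge\lambda g$ on $S$, and $gV\le1$ because $\nu_1$ is a density. It follows that
\[
J\ge\kappa g,\qquad \kappa:=\int_S f_*^\cl\min\{Vp_\cl,\lambda\}.
\]
The integrand defining $\kappa$ is positive wherever $\nu_1>0$. Take a bounded set of positive volume on which $\nu_1>0$, and contract it toward $m_1$ until it lies in $S$. By Assumption~\ref{a:dist}, $\nu_1$ is still positive on the image. Thus $\kappa>0$.

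Set $C_1=\min\{1,C_\beta\}(\kappa/2)^\beta$. By \eqref{eq:overlap}, the number $w_{a'}^\beta C_1g^\beta$ is at most $r_n^a+r_n^\poi$ and at most $1$. It is therefore at most $r_n^a+\min\{1,r_n^\poi\}$, which proves both bounds.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:gauss}.}
\begin{proof}
Let $\eta=sv$ with $\norm{v}=1$, and let $\Phi$ be the standard normal distribution function. Since $x^\T\Sigma^{-1}x\le(s+c)^2/\sigma$ whenever $\norm{x-\eta}\le c$,
\[
H=2\Phi\Bigl(-\frac{s}{4\sqrt{v^\T\Sigma v}}\Bigr),
\qquad
g_1^\eta(c)\ge\nu_1(m_1)\,e^{-(s+c)^2/(2\sigma)}.
\]
The choice $v=u$ minimizes $v^\T\Sigma v$. It also gives equality in the second formula, as the point $x=(s+c)u$ shows. This proves part~1.

If $s_n^2\ge(32\sigma\gamma/\alpha)\ln n$, then Theorem~\ref{t:up} applies for large $n$, and $H^\alpha\le2e^{-\alpha s_n^2/(32\sigma)}\le2n^{-\gamma}$. Both risks are then $O(n^{-\gamma})$. If $s_n^2\le c_1\ln n$ with $c_1<2\sigma\gamma/\beta$, then
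\[
n^\gamma\{g_1^\eta(1)\}^\beta\ge n^{\gamma-\beta c_1/(2\sigma)-o(1)}\to\infty.
\]
Gaussian densities satisfy Assumption~\ref{a:dist}, and $n^\gamma r_n^\poi$ is bounded. Theorem~\ref{t:low} therefore gives $n^\gamma r_n^a\to\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:deg}.}
\begin{proof}
Take densities with respect to the sum of the laws of $X$ and $X+\eta$. The proofs of Lemma~\ref{l:bal} and Theorem~\ref{t:up} are unchanged, since they use no property of Lebesgue measure. Here $\eta^\T(m_1-m_0)=0$ and $H=0$, so $r_n^a\le r_n^\poi/w_a\lesssim r_n^\cl(\hat f^\cl)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:gen}.}
\begin{proof}
Fix $y$. The mixture relation $pf=w_\cl p_\cl f_*^\cl+w_\bd p_\bd f_*^\bd$ rearranges to
\[
w_\cl p_\cl(f_*^\cl-f)=w_\bd p_\bd(f-f_*^\bd).
\]
So $b:=w_ap_a|f-f_*^a|$ again does not depend on $a$. It is at most $w_ap_a$ for both values of $a$, whence $\int b\le\varepsilon$. Apply \eqref{eq:risk} and average over $y$.
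\end{proof}

\end{document}
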